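# An Elementary Proof of the Central Limit Theorem for the Stationary Inventory Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Shapiro and Cheng on the Sample Average Approximation (SAA) of the risk neutral discounted inventory model, started at or below its basestock level. The theorem gives a first order expansion of the SAA optimal value when the demand has finite mean and the basestock level is finite. It also gives a normal limit when that level is unique and the demand has finite variance. We bound the remainder by an integral over a nonrandom set and estimate this integral by the variance of a binomial proportion. The remainder is then negligible in mean, and not only in probability.

**Key Words:** inventory model, Sample Average Approximation, Central Limit Theorem, basestock policy, sample complexity

## 1 Introduction

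The subject of this note is the infinite horizon inventory problem

$$
\begin{array}{cl}
\min\limits_{u_t\ge 0} & \mathbb{E}\Big[\sum_{t=0}^\infty\gamma^t\big(cu_t+\psi(x_t+u_t,D_t)\big)\Big]\\
\text{s.t.} & x_{t+1}=x_t+u_t-D_t,\quad x_0=x,
\end{array}\tag{1.1}
$$

where $\psi(y,d):=b[d-y]_++h[y-d]_+$ and $[a]_+:=\max\{a,0\}$. The parameters satisfy $\gamma\in(0,1)$, $b>c\ge0$ and $h\ge0$. The demands $D_t\ge0$ are independent with common distribution $P$, and the order $u_t$ is a measurable function of $D_0,\dots,D_{t-1}$. We write $V(x)$ for the optimal value. The SAA value $\hat V_N(x)$ is obtained by replacing $P$ with the empirical distribution $\hat P_N$ of $N$ independent observations from $P$.

Shapiro and Cheng [8, Theorem 3.1] expanded $\hat V_N(x)$ up to an error $o_p(N^{-1/2})$ for $x$ not exceeding the basestock level, and deduced a Central Limit Theorem (CLT) when this level is unique. Their argument takes the optimality of basestock policies from inventory theory, solves the Bellman equation, and applies [9, Theorem 5.7]. That result rests on a CLT in a space of continuous functions, directional differentiability of the minimum, and the functional Delta Theorem. Chen, Isik and Milz [1] have since proved a functional CLT for general control problems under additional regularity conditions. Their inventory application allows any initial state. It uses Donsker classes and assumes a bounded demand with a density.

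The closest elementary arguments we know concern integrated quantiles, which form the static part of the problem. Wei and Zitikis [11, Corollary 3.3] and Gribkova, Wang and Zitikis [4, Corollary 3.3] bound the remainder by the error of the sample quantile times an error of the empirical cumulative distribution function (cdf). They then use consistency of the sample quantile for the first factor, and the binomial CLT or the Kolmogorov–Smirnov theorem for the second. These corollaries treat a unique quantile, whereas the expansion in [8] also covers an interval of quantiles.

The proof below never introduces a sample quantile or an optimal policy of the SAA problem. The expansion follows from a geometric series, the inequality $\mathbb{E}|W|\le(\mathbb{E}W^2)^{1/2}$ and dominated convergence. Atoms, nonunique quantiles and unbounded demand need no separate treatment. The scalar CLT enters only at the end, to obtain the normal limit.

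The ingredients are classical, and our contribution is the way they are combined. Rewriting the cost in terms of post-order inventory is due to Veinott [10]. The moment inequality is that of Scarf [7], with the proof of Gallego and Moon [3]. Pointwise estimates for the empirical cdf are integrated in a similar spirit in the analysis of newsvendor regret (e.g., Chen and Ma [2]; see also [5]).

Section 2 bounds the optimal value for an arbitrary demand distribution. Section 3 proves the theorem and then records a sample complexity bound that comes from the same calculation.

## 2 General analysis

For a distribution $Q$ on $\mathbb{R}_+$ with finite mean, let $F_Q$ be its cdf and $V_Q(x)$ the corresponding optimal value of (1.1). Define

$$
\ell(y,d):=\gamma cd+(1-\gamma)cy+\psi(y,d),\qquad G_Q(y):=\mathbb{E}_Q[\ell(y,D)],
$$

$$
\kappa:=\frac{b-(1-\gamma)c}{b+h}\in(0,1].
$$

The function $\ell(\cdot,d)$ is piecewise linear, with slope $(b+h)(\mathbf 1\{d\le s\}-\kappa)$ at $s\neq d$. Therefore

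$$
G_Q(z)-G_Q(y)=(b+h)\int_y^z\big(F_Q(s)-\kappa\big)\,ds.\tag{2.1}
$$

The following two bounds are all that we need from the control problem.

**Proposition 2.1** *For every distribution $Q$ on $\mathbb{R}_+$ with finite mean and every $x\in\mathbb{R}$,*

$$
\inf_{y\in\mathbb{R}}G_Q(y)\;\le\;(1-\gamma)\big(V_Q(x)+cx\big)\;\le\;\inf_{y\ge x}G_Q(y).\tag{2.2}
$$

**Proof.** Take any policy with finite expected cost. Its post-order inventory is

$$
y_t:=x_t+u_t=x+\sum_{k\le t}u_k-\sum_{k<t}D_k .
$$

Multiplying by $(1-\gamma)c\gamma^t$ and summing over $t$ gives

$$
\sum_{t\ge0}\gamma^tcu_t=-cx+\sum_{t\ge0}\gamma^t\big((1-\gamma)cy_t+\gamma cD_t\big).
$$

The series converge absolutely in $L^1$, because the expected cost and the mean demand are finite. Add the terms $\gamma^t\psi(y_t,D_t)$ and take expectations. Since $D_t$ is independent of $y_t$, the expected cost of the policy equals

$$
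-cx+\sum_{t\ge0}\gamma^t\,\mathbb{E}[G_Q(y_t)].
$$

This gives the lower bound. For $y\ge x$, the policy $u_0=y-x$, $u_t=D_{t-1}$ for $t\ge1$, is feasible, has finite expected cost, and keeps $y_t=y$ for all $t$. This gives the upper bound. ∎

## 3 Inventory model with sampled demand

Write $F,G$ for $F_P,G_P$, and $\hat F_N,\hat G_N$ for their counterparts under $\hat P_N$. We make two assumptions.

**(A1)** The demand $D\sim P$ has finite mean.

**(A2)** The basestock level $x^*:=\inf\{s:F(s)\ge\kappa\}$ is finite.

Both are implicit in [8]. Without (A1) the function $G$ is identically $+\infty$. Assumption (A2) can fail only if $c=h=0$ and the demand is unbounded, and then $G$ has no minimizer. Likewise, the condition $\mathbb{E}[D^2]<\infty$ below says exactly that the variance in (3.3) is finite.

By (2.1), the set $\mathfrak V:=\arg\min_{y\in\mathbb{R}}G(y)$ is a closed interval with left endpoint $x^*$, and

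$$
F<\kappa\ \text{ to the left of }\mathfrak V,\qquad F>\kappa\ \text{ to the right of }\mathfrak V.\tag{3.1}
$$

The next statement is [8, Theorem 3.1], with a stronger conclusion about the remainder.

**Theorem 3.1** *Let* (A1) *and* (A2) *hold and let $x\le x^*$. Then*

$$
\hat V_N(x)=-cx+(1-\gamma)^{-1}\inf_{y\in\mathfrak V}\mathbb{E}_{\hat P_N}\big[\gamma cD+(1-\gamma)cy+\psi(y,D)\big]-R_N,\tag{3.2}
$$

*where $R_N\ge0$ and $N^{1/2}\,\mathbb{E}[R_N]\to0$, so that $R_N=o_p(N^{-1/2})$.*¹ *If moreover $\mathfrak V=\{x^*\}$ and $\mathbb{E}[D^2]<\infty$, then $N^{1/2}\big(\hat V_N(x)-V(x)\big)$ has the limiting distribution $\mathcal N(0,\sigma^2)$, where*

$$
\sigma^2=(1-\gamma)^{-2}\,\mathrm{Var}\big(\gamma cD+\psi(x^*,D)\big).\tag{3.3}
$$

**Proof.** Define $R_N$ by (3.2). Since $\mathfrak V\subset[x,\infty)$, the bounds (2.2) with $Q=\hat P_N$ give

$$
0\le(1-\gamma)R_N\le\inf_{\mathfrak V}\hat G_N-\inf_{\mathbb{R}}\hat G_N .
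$$

Put $W_N(s):=\hat F_N(s)-\kappa$ to the left of $\mathfrak V$, and $W_N(s):=\kappa-\hat F_N(s)$ to the right of $\mathfrak V$. For any $y\in\mathbb{R}$, let $z$ be the point of $\mathfrak V$ nearest to $y$. By (2.1), $\hat G_N(z)-\hat G_N(y)$ is $b+h$ times the integral of $W_N$ over the interval between $y$ and $z$. Hence

$$
(1-\gamma)R_N\le(b+h)\int_{\mathbb{R}\setminus\mathfrak V}[W_N(s)]_+\,ds.\tag{3.4}
$$

Let $a:=|F-\kappa|$ and $v:=F(1-F)$. Fix $s\notin\mathfrak V$ and omit it from the notation. By (3.1), $W_N$ has mean $-a<0$. Its variance is $v/N$, since $N\hat F_N$ is binomial. Thus

$$
2\,\mathbb{E}[W_N]_+=\mathbb{E}|W_N|-a\le\sqrt{a^2+v/N}-a\le\frac{v/N}{\sqrt{a^2+v/N}} .
$$

Taking expectations in (3.4) we obtain

$$
N^{1/2}\,\mathbb{E}[R_N]\le\frac{b+h}{2(1-\gamma)}\int_{\mathbb{R}\setminus\mathfrak V}\frac{v(s)}{\sqrt{Na(s)^2+v(s)}}\,ds.\tag{3.5}
$$

The integrand tends to zero pointwise and is at most $\min\{1,v/a\}$. This bound vanishes for $s<0$. For large $s\notin\mathfrak V$ it is $O(1-F(s))$, because $a$ is positive and nondecreasing to the right of $\mathfrak V$. It is therefore integrable by (A1), and dominated convergence proves the first assertion.

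Finally, (2.2) with $Q=P$ gives $V(x)=-cx+(1-\gamma)^{-1}G(x^*)$. If $\mathfrak V=\{x^*\}$, it follows that

$$
\hat V_N(x)-V(x)=(1-\gamma)^{-1}\big(\hat G_N(x^*)-G(x^*)\big)-R_N .
$$

Here $\hat G_N(x^*)$ is the average of $N$ independent copies of $\ell(x^*,D)$, which differs from $\gamma cD+\psi(x^*,D)$ by a constant. The scalar CLT and Slutsky's lemma complete the proof. ∎

The endpoint $x=x^*$ is included. There the initial stock can exceed the empirical basestock level with probability not tending to zero, so the closed form [8, (3.6)] need not apply to the SAA problem. Working with the two bounds (2.2) avoids this difficulty.

¹ The value $\hat V_N(x)$ is a Borel function of the sample. Once the pattern of ties is fixed, policies can be written as functions of the sample labels. The cost of each policy is then continuous in the observations or identically $+\infty$, so the infimum is upper semicontinuous.

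### 3.1 Sample complexity

The practical message of [8] is that a discount factor near one does not call for a larger sample. For the inventory model with $h>0$, the calculation above gives a finite sample form of this statement.

**Corollary 3.1** *Let $h>0$ and let $D$ have finite standard deviation $\sigma_D$. Put*

$$
m:=\frac{\min\{b-c,h\}}{b+h},\qquad K:=b+c+h+\frac{b+h}{2m}.
$$

*Then for all $\gamma\in(0,1)$, $N\ge1$ and $x\le x^*$,*

$$
\mathbb{E}\big|\hat V_N(x)-V(x)\big|\le\frac{K\sigma_D}{(1-\gamma)\sqrt N}.\tag{3.6}
$$

**Proof.** We have $m\le\kappa\le1-m$. Hence (A2) holds, and

$$
a(s)^2+v(s)=\mathbb{E}\big[(\mathbf 1\{D\le s\}-\kappa)^2\big]\ge m^2 .
$$

The derivation of (3.5) remains valid with $\{x^*\}$ in place of $\mathfrak V$, since $W_N$ still has mean $-a\le0$. Its integral is at most $m^{-1}\int v\,ds$. For an independent copy $D'$ of $D$ we have $\int v\,ds=\frac12\mathbb{E}|D-D'|\le\sigma_D$. Also, $\ell(x^*,\cdot)$ is Lipschitz with constant $b+c+h$, so

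$$
\mathbb{E}|\hat G_N(x^*)-G(x^*)|\le(b+c+h)\sigma_DN^{-1/2}.
$$

Inserting both estimates in the last display of the proof of Theorem 3.1 gives (3.6). ∎

For example, take $x=0$, which is allowed because $x^*\ge0$. Then

$$
(1-\gamma)V(0)=G(x^*)\ge\min\{b,h\}\,\mathbb{E}|D-x^*|\ge\tfrac12\min\{b,h\}\,\mathbb{E}|D-D'| .
$$

If the demand is not constant, the expected relative error of $\hat V_N(0)$ is therefore at most $CN^{-1/2}$, with $C$ independent of $\gamma$.

### 3.2 General control problems

We have used nothing from Section 2 of [8], which treats general control problems, and we make no claim for risk averse models. Two formulas of that section do not hold in general when the noise is independent across stages.

First, the heuristic formula [8, (2.13)] identifies the limiting variance with the variance of the total discounted cost. Take one state, one control and a bounded stage cost $\xi_t$. The SAA value is the sample mean divided by $1-\gamma$, so its limiting variance is $\mathrm{Var}(\xi)/(1-\gamma)^2$. The formula gives $\mathrm{Var}(\xi)/(1-\gamma^2)$. The difference between these two variances is studied in [1, Section 3].

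Second, consider the derivative formula of [8, Proposition 2.1], with $\mathbb{E}_{Q-P}$ read as $\mathbb{E}_Q-\mathbb{E}_P$, as in [8, (2.11)–(2.12)]. Take one control, Bernoulli($p$) noise, $x_0=0$, $x_{t+1}=\xi_t$ and stage cost $x_t\xi_t$. The optimal value is $\gamma p^2/(1-\gamma)$. Its derivative towards Bernoulli($q$) is $2\gamma p(q-p)/(1-\gamma)$, while the formula gives $\gamma(q^2-p^2)/(1-\gamma)$.

Neither example affects Theorem 3.1.
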